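\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathcal{F}_0}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\pfof}[1]{\noindent\textbf{Proof of Theorem \ref{#1}:} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{Sharp Order Growth in the Central Limit Theorem for Markov Approximations of $\beta$-Mixing Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the order $m_n$ of a Markov chain of length $n$ may grow without destroying asymptotic normality, when the chains are the canonical Markov approximations of one stationary $\beta$-mixing source on $d$ letters. Consider sums of a fixed function of finitely many letters with positive asymptotic variance, and let $m_n\to\infty$. If $\beta(k)=O(k^{-a})$ with $1<a<2$, the central limit theorem holds whenever $m_n\le\kappa\log_dn$ with $\kappa<(a-1)/(2a)$. For every larger $\kappa$ we construct such a source, and orders $m_n\le\kappa\log_dn$, for which a letter count is not asymptotically normal under any centering and scaling. We also determine when the growth restriction can be dropped. For a positive non-increasing sequence $b_k$, the sums standardized by their asymptotic variance have a standard normal limit for all sources with $\beta(k)=O(b_k)$ and all $m_n\to\infty$ if and only if $\sum_{k=u}^{2^u}kb_k\to0$ as $u\to\infty$.
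\end{abstract}

\section{Introduction}\label{sec:intro}
A Markov chain of order $m$ on an alphabet $\Sigma$ with $d\ge2$ letters is a first-order chain on $\Sigma^m$, so for fixed $m$ its central limit theorem (CLT) is classical. In statistical work the order usually increases with the sample size $n$. This is the case for the variable length Markov chains of \cite{BW} and the sieve bootstrap of \cite{Bu}. One then faces a triangular array of chains, and the question is how large the order $m_n$ may be.

\cite{MML} approach this question through the returns to a single state $\alpha_n$. Besides $m_n/n\to0$, they assume that the stationary mass of this state satisfies $n\pi_n(\alpha_n)\to\infty$, which can always be arranged if $n/d^{m_n}\to\infty$. When the transition probabilities are bounded away from one, this assumption forces $m_n=O(\log n)$. They also impose conditions on the number of returns and on the second moments of the sums between returns. The last step of their proof is a CLT for row-wise independent variables, which needs a Lindeberg condition in addition; we do not use their theorem below.

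We determine how far the restriction on $m_n$ can be relaxed when all rows of the array describe the same data. Let $X$ be a stationary sequence on $\Sigma$, called the \emph{source}. Its \emph{canonical Markov approximation} of order $m$ is the stationary chain of order $m$ whose blocks of $m+1$ letters have the same law as those of $X$. This is the chain that a fitted model of order $m$ estimates. Its $\bar d$-distance to the source was bounded by \cite{FG} and \cite{GLT}. The work closest to ours is \cite{CDG}, where these approximations and the returns to a long word give a bootstrap CLT. There the nonzero transition probabilities of the source are bounded below, its memory decays exponentially, and the number of return cycles is exponential in the order. General CLTs for arrays of chains, such as those of \cite{Pe}, require bounds on the dependence coefficients of the rows themselves.

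Our only assumption on the dependence is a bound on the $\beta$-mixing coefficients of the source. Take a fixed function of finitely many letters with positive asymptotic variance, and let $m_n\to\infty$. The source itself obeys the CLT as soon as $\sum_k\beta(k)<\infty$, but its approximations need more. For the class $\beta(k)=O(k^{-a})$ with $1<a<2$, the critical order is
\[
\frac{a-1}{2a}\,\log_dn .
\]
The CLT holds for every smaller constant (Theorem \ref{thm:poly}). For every larger constant it can fail under all normalizations (Theorem \ref{thm:polylow}), in particular for arrays with $n/d^{4m_n}\to\infty$. For the class $\beta(k)=O(b_k)$, where $b_k$ is positive and non-increasing, the CLT standardized by the asymptotic variance holds with no upper bound on $m_n$ exactly when
\begin{equation}\label{eq:crit}
\lim_{u\to\infty}\ \sum_{k=u}^{2^u}k\,b_k=0
\end{equation}
(Theorems \ref{thm:free} and \ref{thm:freelow}). This condition is strictly weaker than $\sum_kkb_k<\infty$, and it fails for $b_k=1/(k^2\log k\log\log k)$.

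Both lower bounds come from one example. The source occasionally runs a counter up to a large value and back down. A window of $m$ letters shows the value of the counter, but largely hides the direction in which it is moving. In the Markov approximation the counter therefore moves diffusively, and some of its excursions become much longer.

Section \ref{sec:clt} proves the two limit theorems. Section \ref{sec:example} gives the example and the two lower bounds, and Section \ref{sec:conclusion} records what remains open.

\section{Central Limit Theorems}\label{sec:clt}
Let $X=(X_t)_{t\in\mathbb Z}$ be the source and $\F=\sigma(X_t:t\le0)$. The coefficient $\beta(k)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. All sources below satisfy $\sum_k\beta(k)<\infty$.

For a given order $m$, put $Y_t=(X_{t-m+1},\dots,X_t)$. Let $\pi$ be the law of $Y_0$, and on its support let $P(x,y)=\Pr(Y_1=y\mid Y_0=x)$. This matrix is irreducible because $X$ is ergodic. The stationary Markov chain $(Y_t^*)$ with matrix $P$ is the sequence of windows of the canonical approximation. The process $(Y_t)$ is not Markov in general, but
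\[
(Y_0^*,Y_1^*)\ \text{ has the same law as }\ (Y_0,Y_1).
\]
Any expectation involving a single step may thus be computed in the source.

For $g:\Sigma^m\to[0,1]$ write $\bar g=g-\pi g$ and
\[
S_{n,m}(g)=\sum_{t=0}^{n-1}\bar g(Y_t^*),\qquad \sigma_m^2(g)=\lim_{n\to\infty}n^{-1}E\,S_{n,m}(g)^2 .
\]
In terms of the return time $\tau_\alpha$ to any state, $\sigma_m^2(g)=E_\alpha[\sum_{t=1}^{\tau_\alpha}\bar g(Y_t^*)]^2/E_\alpha\tau_\alpha$. This is the normalization derived in the proof of \cite{MML}; their final display inverts the ratio. We call $g$ \emph{local} if it is a function of the last $s$ letters, with $s$ and the function not depending on $m$. For local $g$ let $\sigma^2(g)=\sum_{k\in\mathbb Z}\mathrm{Cov}(g(Y_0),g(Y_k))$. By \citet[Theorem 18.5.4]{IL}, the source satisfies
\begin{equation}\label{eq:IL}
n^{-1/2}\sum_{t=0}^{n-1}\bar g(Y_t)\xrightarrow{d}\mathcal N(0,\sigma^2(g)).
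\end{equation}

\begin{theorem}\label{thm:poly}
Let $g_n:\Sigma^{m_n}\to[0,1]$, and assume that
\begin{itemize}
\item[(i)] $\beta(k)=O(k^{-a})$ for some $1<a\le2$;
\item[(ii)] $(m_nd^{m_n})^{2a/(a-1)}/n\to0$;
\item[(iii)] $\liminf_n\sigma_{m_n}(g_n)>0$.
\end{itemize}
Then
\[
\frac{S_{n,m_n}(g_n)}{\sigma_{m_n}(g_n)\sqrt n}\xrightarrow{d}\mathcal N(0,1).
\]
Condition (iii) holds if $m_n\to\infty$ and $g_n=g$ is local with $\sigma(g)>0$.
\end{theorem}

\begin{theorem}\label{thm:free}
Assume that $\sum_{k=u}^{2^u}k\beta(k)\to0$ as $u\to\infty$, and let $g$ be local. Then $\sigma_m(g)\to\sigma(g)$, and for every sequence $m_n\to\infty$,
\[
n^{-1/2}S_{n,m_n}(g)\xrightarrow{d}\mathcal N(0,\sigma^2(g)).
\]
\end{theorem}

To see that \eqref{eq:crit} allows $\sum_kkb_k=\infty$, let $u_1=2$ and $u_{j+1}=2^{u_j}$, and take $b_k=1/(jk^2\log u_{j+1})$ for $u_j\le k<u_{j+1}$.

We need some notation and three lemmas. The positive constants $c,C$ never depend on $m$ or $n$. We write $\|\cdot\|$ for the $L^2$ norm, $\langle u,f\rangle=\pi(uf)$, and $\nabla f=f(Y_1)-f(Y_0)$. For $\pi u=0$ define, as in \cite{KV},
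\[
\|u\|_{-1}=\sup\{\langle u,f\rangle:\|\nabla f\|\le1\}.
\]
This norm can be estimated along the source, since stationarity gives, for every $N\ge1$,
\begin{equation}\label{eq:tele}
\langle u,f\rangle=E\Big[\sum_{k=0}^{N-1}u(Y_k)\,\big(f(Y_0)-f(Y_{-1})\big)\Big]+E[u(Y_N)f(Y_0)].
\end{equation}
The first lemma is the forward--backward martingale inequality of \cite{LZ} and \cite{Wu}.

\begin{lemma}\label{lem:fb}
If $\pi u=0$, then $\big\|\max_{k\le n}|\sum_{t=0}^{k-1}u(Y_t^*)|\big\|\le C\sqrt n\,\|u\|_{-1}$, where $C$ is absolute.
\end{lemma}
\pf Let $P^\dagger$ be the adjoint of $P$ in $L^2(\pi)$, and solve $(2I-P-P^\dagger)f=u$. Then $\|\nabla f\|^2=\langle u,f\rangle$, so $\|\nabla f\|\le\|u\|_{-1}$. With $\delta_t=f(Y^*_{t+1})-f(Y^*_t)$,
\[
u(Y_t^*)=[f(Y^*_{t+1})-Pf(Y_t^*)]+[f(Y^*_{t-1})-P^\dagger f(Y_t^*)]-\delta_t+\delta_{t-1}.
\]
The brackets are forward and backward martingale differences of norm at most $\|\nabla f\|$. Apply Doob's inequality to both, and use $E\max_{-1\le t<n}\delta_t^2\le(n+1)\|\nabla f\|^2$.\done

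For a nonempty proper subset $A$ of the support of $\pi$, put $p(A)=\min\{\pi(A),1-\pi(A)\}$ and $q(A)=\Pr(Y_0\in A,Y_1\notin A)$. By stationarity $q(A)=q(A^c)$.

\begin{lemma}\label{lem:iso}
If $\beta(k)=O(k^{-a})$, then $q(A)\ge c\,p(A)^{1+1/a}/m$. Moreover, for $\pi u=0$,
\[
\|u\|_{-1}^2\le Cmd^m\max_A\frac{\langle u,\one_A\rangle^2}{p(A)^{1+1/a}}.
\]
\end{lemma}
\pf For $k\ge m$ we have $kq(A)\ge\Pr(Y_0\in A,Y_k\notin A)\ge p(A)/2-\beta(k-m+1)$. The choice $k=m+\lceil Cp(A)^{-1/a}\rceil$ gives the first claim. Any $f$ is a constant plus $\sum_i\delta_i\one_{A_i}$, with $\delta_i>0$ and fewer than $d^m$ nested sets $A_i$. No two of the variables $\nabla\one_{A_i}$ can have opposite signs, so $\|\nabla f\|^2\ge2\sum_i\delta_i^2q(A_i)$. The second claim follows by the Cauchy--Schwarz inequality.\done

Let $e_m=H(X_1\mid X_{-m+1},\dots,X_0)-H(X_1\mid\F)$, where $H$ denotes Shannon entropy.

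\begin{lemma}\label{lem:ent}
We have $me_m\to0$. The laws of $(Y_0,\dots,Y_n)$ and $(Y_0^*,\dots,Y_n^*)$ are within $\sqrt{ne_m}$ in total variation. Every function $F$ of $(Y_0,\dots,Y_r)$ satisfies
\[
\big\|E[F\mid\F]-E[F\mid Y_0]\big\|^2\le2re_m\|F\|_\infty^2 .
\]
\end{lemma}
\pf The maximal coupling of \cite{Go} and \cite{Be} gives a copy $X'$ of $X$, independent of $\F$, such that $\Pr(X_t\ne X'_t\text{ for some }t\ge k)=\beta(k)$ for all $k\ge1$. Let $\Theta$ be the last positive time at which the two differ, or $0$ if there is none. Then $E\Theta=\sum_k\beta(k)<\infty$, so $W=(\Theta,X_1,\dots,X_\Theta)$ has finite entropy. Since $X'$ and $W$ determine $(X_t)_{t\ge1}$,
\[
\sum_{j=0}^{N-1}e_j=I(X_1,\dots,X_N;\F)\le I(X',W;\F)\le H(W).
\]
The $e_j$ are non-increasing, hence $me_m\to0$. The relative entropy of the first law in the statement with respect to the second is $\sum_{j<n}(e_m-e_{m+j})\le ne_m$. Also $I(X_1,\dots,X_r;\F\mid Y_0)=\sum_{j<r}e_{m+j}\le re_m$. Pinsker's inequality gives the last two claims.\done

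Both proofs use martingale approximation in the manner of \cite{Gor}, and the following theorem of \cite{McL}. The row sums of a martingale difference array converge to $\mathcal N(0,1)$ if the array satisfies Lindeberg's condition and its sums of squares tend to $1$ in probability.

\medskip
\pfof{thm:poly} Drop the index $n$, write $g$ for $\bar g_n$, and put $\Lambda=md^m$. Solve $(I-P)h=g$, choosing the additive constant so that $0$ is both a value and a median of $h$. Let
\begin{equation}\label{eq:D}
D=h(Y_1)-Ph(Y_0)=\nabla h+g(Y_0),
\end{equation}
and let $D_t^*$ be the same function of $(Y^*_t,Y^*_{t+1})$. The $D_t^*$ are martingale differences, and
\begin{equation}\label{eq:mart}
S_{n,m}=\sum_{t<n}D_t^*+h(Y_0^*)-h(Y_n^*),\qquad \sigma_m=\|D\|.
\end{equation}

\emph{Step 1: the tail of $h$.} We test the equation against the level sets of its solution, as is customary for elliptic equations. Write $h_i=h(Y_i)$ and
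\[
\Gamma_z=(h_1-z)_+-(h_0-z)_+-\one\{h_0>z\}\nabla h .
\]
This equals $|h_1-z|$ if exactly one of $h_0,h_1$ exceeds $z$, and vanishes otherwise. Since $E[\nabla h\mid Y_0]=-g(Y_0)$,
\begin{equation}\label{eq:level}
E\Gamma_z=\langle g,\one\{h>z\}\rangle\le\min\{\pi(h>z),\pi(h\le z)\}.
\end{equation}
Let $z$ be the midpoint of a gap of length $\delta$ between consecutive values of $h$, and let $A=\{h>z\}$. Then $\delta q(A)\le E\Gamma_z\le p(A)$, so $\delta\le Cm\,p(A)^{-1/a}$ by Lemma \ref{lem:iso}. There are fewer than $d^m$ gaps between $0$ and a positive value $z_0$ of $h$, and each has $p(A)\ge\pi(h\ge z_0)$. Adding their lengths, and treating negative values alike, we obtain
\begin{equation}\label{eq:tail}
\pi(|h|\ge z)\le C(\Lambda/z)^a\quad(z>0),\qquad \pi(|h|\one_A)\le C\Lambda\,\pi(A)^{1-1/a}.
\end{equation}
The second bound holds for every set $A$, by integration of the first. In particular $\pi|h|\le C\Lambda=o(\sqrt n)$, so the boundary terms in \eqref{eq:mart} are negligible.

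\emph{Step 2: Lindeberg's condition.} By (ii) we can choose $R$ with $R=o(\sqrt n)$ and $\theta:=\Lambda^aR^{1-a}\to0$. Then $R\ge\Lambda$ for large $n$. Put $\rho=2\int_{|z|>R}\Gamma_z\,dz$. By \eqref{eq:level} and \eqref{eq:tail}, $E\rho\le C\theta$. Now
\begin{equation}\label{eq:split}
(\nabla h)^2=2\int_{\mathbb R}\Gamma_z\,dz=\rho+2\int_{-R}^R\Gamma_z\,dz\le\rho+4R|\nabla h|.
\end{equation}
Hence $E[(\nabla h)^2;|\nabla h|>8R]\le2E\rho\to0$. As $|D-\nabla h|\le1$ and $\sigma_m\ge c$, the array $D_t^*/(\sigma_m\sqrt n)$ satisfies Lindeberg's condition.

\emph{Step 3: the sum of squares.} Let $\varphi(z)=\max\{-R,\min(z,R)\}$ and $\Psi(z)=\int_0^z\varphi$. The last integral in \eqref{eq:split} equals $\Psi(h_1)-\Psi(h_0)-\varphi(h_0)\nabla h$. With \eqref{eq:D} this gives
\begin{equation}\label{eq:square}
D^2=\rho+2[\Psi(h_1)-\Psi(h_0)]+2[g(Y_0)-\varphi(h_0)]D+G(Y_0),\qquad G=2\varphi(h)g-g^2 .
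\end{equation}
Taking expectations, $\pi G=\sigma_m^2-E\rho$. Since $|G|\le1+2\min(|h|,R)$, the bound \eqref{eq:tail} yields, with $p=p(A)$,
\[
\langle G-\pi G,\one_A\rangle^2\le C\min\{Rp,\Lambda p^{1-1/a}\}^2\le C(Rp)^{3-a}(\Lambda p^{1-1/a})^{a-1}=CR^{3-a}\Lambda^{a-1}p^{1+1/a}.
\]
So $\|G-\pi G\|_{-1}^2\le C\theta R^2$ by Lemma \ref{lem:iso}. Now sum \eqref{eq:square} along $Y^*$. The second term telescopes, and $\pi\Psi(h)\le CR\Lambda$. The third term is a martingale difference of norm at most $CR\sigma_m$. The fourth is controlled by Lemma \ref{lem:fb}. Therefore
\[
E\Big|\frac1n\sum_{t<n}(D_t^*)^2-\sigma_m^2\Big|\le C\Big(\theta+\frac{R\Lambda}n+\frac{R\sigma_m}{\sqrt n}+\frac{R\sqrt\theta}{\sqrt n}\Big)=o(\sigma_m^2),
\]
and the CLT follows.

\emph{Step 4: condition (iii) for local $g$.} Let $M=\sum_{t<2m}g(Y_t)+h(Y_{2m})-h(Y_0)$, and let $M^*$ be the same function of $Y^*$. Then $E(M^*)^2=2m\sigma_m^2$. By Lemma \ref{lem:ent}, the laws of $M$ and $M^*$ differ by $o(1)$ in total variation. With $j=\lceil m^{1/3}\rceil$ we have
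\[
M=\sum_{t=j+s}^{m-j}g(Y_t)+F+O(j),
\]
where $F$ depends only on the letters $X_t$ with $t\le0$ or $t>m$. The sum and $F$ are within $2\beta(j)$ in total variation of an independent pair. By \eqref{eq:IL},
\[
\limsup_m\Pr(|M^*|\le\sigma\sqrt m)\le\Pr(|\mathcal N(0,1)|\le1)<0.7 .
\]
Hence $\liminf_m\sigma_m^2\ge0.15\,\sigma^2$.\done

\pfof{thm:free} Assume that $g$ is centered. Write $g_k=g(Y_k)$ and $\omega_k=E|E[g_k\mid\F]|$, so that $\omega_k\le2\beta(k-s+1)$ for $k\ge s$. The hypothesis and the monotonicity of $\beta$ give $k^2\beta(k)\to0$, hence $k^2\omega_k\to0$. For finitely many $c_k\ge0$, expanding the square and using $|g|\le1$ gives
\begin{equation}\label{eq:proj}
\Big\|E\Big[\sum_kc_kg_k\Bigm|\F\Big]\Big\|^2\le2\sum_kc_k\omega_k\sum_{j\le k}c_j .
\end{equation}

\emph{Step 1: a martingale for the source.} This step follows \cite{MW} and \cite{WW}. Let $\vartheta$ be the shift and $Qv=E[v\circ\vartheta\mid\F]$. For $r\ge2$ put
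\[
F_r=\sum_{k=0}^{r-1}\Big(1-\frac kr\Big)g_k,\qquad v_r=E[F_r\mid\F],\qquad \Delta_r=v_r\circ\vartheta-Qv_r .
\]
Then $(I-Q)v_r=g_0-a_r$, where $a_r=r^{-1}\sum_{k=1}^rE[g_k\mid\F]$. By \eqref{eq:proj}, $\|v_r\|$ and $r\|a_r\|$ are $O(\sqrt{\log r})$. For $r\le r'\le2r$ and $v=v_r-v_{r'}$,
\[
\|\Delta_r-\Delta_{r'}\|^2=\|v\|^2-\|Qv\|^2\le2\|v\|\,\|v-Qv\|\le C(\log r)/r .
\]
Thus $\Delta_r$ converges in $L^2$ to some $\Delta$. Summing $r$ shifts of the identity $g_0=\Delta_r+v_r-v_r\circ\vartheta+a_r$ shows that $\|\Delta\|=\sigma$.

\emph{Step 2: a martingale for the approximation.} Take $r=\lfloor m^{1/3}\rfloor$, and define $h(Y_0)=E[F_r\mid Y_0]$ and $D^{(m)}=h(Y_1)-Ph(Y_0)$. Apply Lemma \ref{lem:ent} to $F_r$ and $F_r\circ\vartheta$, which are bounded by $r$. Since $r^3e_m\to0$, we get, with errors measured in $L^2$,
\[
h(Y_0)=v_r+o(1),\qquad Ph(Y_0)=E[F_r\circ\vartheta\mid Y_0]+o(1)=Qv_r+o(1).
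\]
Consequently $D^{(m)}\to\Delta$ in $L^2$.

\emph{Step 3: the remainder $u=g-(I-P)h$ satisfies $\|u\|_{-1}\to0$.} Put $N=d^{2m}$ and $F'=\sum_{k=1}^{N-1}\min(k/r,1)g_k$. We have $\langle(I-P)h,f\rangle=E[h(Y_0)(f(Y_0)-f(Y_{-1}))]$. Subtracting this from \eqref{eq:tele} for $g$ gives
\[
\|u\|_{-1}\le\|v_r-h(Y_0)\|+\|E[F'\mid\F]\|+\|u'\|_{-1},\qquad u'(Y_0)=E[g_N\mid Y_0].
\]
The first term tends to $0$ by Step 2. By \eqref{eq:proj}, the square of the second is at most
\[
\frac2{r^2}\sum_{k\le r}k^3\omega_k+2\sum_{r<k<N}k\omega_k .
\]
The first sum tends to $0$ because $k^2\omega_k\to0$. The second tends to $0$ by two applications of the hypothesis, since $N\le2^{2^{r-s}}$ for large $m$. Finally, $|\langle u',\one_A\rangle|\le\min\{p(A),\omega_N\}\le p(A)^{3/4}\omega_N^{1/4}$. Lemma \ref{lem:iso} with $a=2$ gives $\|u'\|_{-1}^2\le Cmd^m\omega_N^{1/2}\le Cmd^{-m}$.

\emph{Step 4: conclusion.} Let $D_t^*$ be $D^{(m)}$ evaluated at $(Y_t^*,Y^*_{t+1})$. By Lemma \ref{lem:fb},
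\begin{equation}\label{eq:approx}
\Big\|S_{n,m}-\sum_{t<n}D_t^*\Big\|\le2r+C\sqrt n\,\|u\|_{-1}.
\end{equation}
Dividing by $\sqrt n$ and letting $n\to\infty$, then $m\to\infty$, proves $\sigma_m\to\sigma$.

Now let $m=m_n$. If $n+s\le m$, then $S_{n,m}$ has the law of the corresponding sum of the source, and \eqref{eq:IL} applies. For the remaining $n$, the right side of \eqref{eq:approx} is $o(\sqrt n)$. This settles the case $\sigma=0$, so let $\sigma>0$. Lindeberg's condition holds because the $(D^{(m)})^2$ are uniformly integrable.

It remains to treat the sum of squares. Given $\delta>0$, choose a function $\psi$ of $(X_{-j},\dots,X_1)$ with $E|\Delta^2-\psi|<\delta$. By the ergodic theorem, choose $N_0$ so that the average of $N_0$ consecutive shifts of $\psi$ is within $\delta$ of $E\psi$ in $L^1$. For large $m$ this average has the same law under the approximation as under the source. So does $(D^{(m)})^2-\psi$, which has $L^1$ norm below $2\delta$. Splitting $[0,n)$ into blocks of length $N_0$ gives
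\[
\limsup_nE\Big|\frac1n\sum_{t<n}(D_t^*)^2-\sigma^2\Big|\le4\delta .
\]
The martingale CLT completes the proof.\done

\section{Example}\label{sec:example}
We now show that neither the constant in Theorem \ref{thm:poly}, for $a<2$, nor the mixing condition in Theorem \ref{thm:free} can be improved. Take $\Sigma=\mathbb Z_d$, and let $g$ be the indicator that the last letter is $1$. Fix a power of two $L\ge8$; constants may depend on $d$ and $L$. The construction uses a sequence of orders called \emph{levels}. They are large powers of two, and each is at least $8$ times the previous one.

\medskip\noindent\textbf{Templates.} The template of level $m$ is an $m$-periodic pattern of fixed and free sites on $\mathbb Z$. Frame $j$ consists of the sites $jL,\dots,jL+L-1$. Its first two sites are fixed to $1$ and $0$, and the others are free. As an exception, for $x\in\{m/8,m/4,m/2\}$ modulo $m$, the sites $x+2,\dots,x+2L-1$ are all fixed to $1$. Each period then contains three \emph{markers} $01^{2L-1}0$, at successive distances $m/8$, $m/4$ and $5m/8$. However the free sites are filled, every other run of ones is shorter than $L$.

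We label the free sites periodically. Write $m=8L2^{v_0}$. If $j$ is an odd multiple of $2^v$ with $v<v_0$, and frame $j$ has free sites, the first two of them get the labels $2v+1$ and $2v+2$. The remaining free sites of a period get distinct labels $2v_0+1,\dots,r$. For large $m$,
\[
(1-5/L)m\le(L-4)(m/L-6)\le r\le m .
\]
The labels $2v+1$ and $2v+2$ recur within $\max(4,2^{v+1})$ frames, and $m\le8L2^{i/2}$ for $i>2v_0$. So label $i$ occurs among any $w_i=\min\{m,\lceil8L2^{i/2}\rceil\}$ consecutive sites.

A word in $\Sigma^m$ is \emph{admissible} with \emph{phase} $t\in\mathbb Z_m$ if it agrees with the fixed sites when placed on $t-m+1,\dots,t$. Such a word contains two consecutive markers, so its phase is unique. Its \emph{register} is the vector in $\mathbb Z_d^r$ whose $i$th coordinate is the sum of its letters with label $i$.

\medskip\noindent\textbf{Episodes.} The register will follow the modular Gray code \citep[Section 7.2.1.1]{Kn}. Let $i(k)$ be the largest $i$ such that $d^{i-1}$ divides $k$. Put $\gamma_0=0$, and obtain $\gamma_k$ from $\gamma_{k-1}$ by adding $1$ to coordinate $i(k)$. Coordinate $i$ of $\gamma_k$ is $\lfloor k/d^{i-1}\rfloor-\lfloor k/d^i\rfloor$ modulo $d$, so $\gamma_0,\dots,\gamma_{d^r-1}$ are distinct.

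A \emph{type} is a triple $(m,J,T)$, where $m$ is a level, $J$ is a power of two with $m\le J\le d^r/2$, and $T\ge1$ is an integer. For $0\le k<J$, an admissible word with register $\gamma_{J+k}$ is said to have \emph{height} $k$. Let $\nu_k$ be the uniform law on these words, and put $w'_k=w_{i(J+k)}$. Then
\begin{equation}\label{eq:wait}
\sum_{k=1}^{J-1}w'_k\le\sum_{i\ge1}2Jd^{1-i}w_i\le CJ .
\end{equation}

An \emph{episode} of this type is the following random word. Choose $x_1\dots x_m$ uniformly among the admissible words of phase $0$ and height $0$. Independently choose $t_0$ uniformly in $\{m,\dots,2m-1\}$. Starting at site $t_0+1$, lay out consecutive intervals: \emph{up-legs} numbered $1,\dots,J-1$, followed by \emph{down-legs} numbered $J-1,\dots,1$. A leg numbered $k$ has $w'_k+T$ sites. At its first site with label $i(J+k)$, set
\[
x_t=x_{t-m}+1\ \text{ in an up-leg},\qquad x_t=x_{t-m}-1\ \text{ in a down-leg}.
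\]
At every other site $t>m$ set $x_t=x_{t-m}$. Let $t_1$ be the least multiple of $m$ exceeding $2m+2\sum_k(w'_k+T)$. The episode is $0^Lx_1\dots x_{t_1-1}0^L$, and $x_1\dots x_{t_1-1}$ is its \emph{body}. Its length $\ell$ is not random. By \eqref{eq:wait}, there is an integer constant $C_0$ with
\[
JT\le\ell\le C_0JT .
\]

We say that the step from the window ending at $t-1$ to the window ending at $t$ belongs to the leg containing $t$. The height changes exactly once in each leg numbered $k$, between $k-1$ and $k$, and it does so within the first $w'_k$ steps. Given $t_0$, each step acts bijectively on the window, so the window is uniform given its phase and register. The phase at time $t_0+u$ is uniform for every fixed $u$. This proves the property that hides the direction of the counter:
\begin{itemize}
\item[($*$)] The window has law $\nu_{k-1}$ at the start of up-leg $k$. It has law $\nu_k$ after $w'_k$ steps of that leg, and also at its end. The same holds for down-leg $k$ with $\nu_{k-1}$ and $\nu_k$ interchanged.
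\end{itemize}

\noindent\textbf{The source.} Take a finite or infinite list of types, with lengths $\ell_1\le\ell_2\le\cdots$ and weights $\epsilon_j\ge0$. Independently for each $j$ and $t$, with probability $\epsilon_j/\ell_j$, propose an independent episode of type $j$ on the interval $[t,t+\ell_j)$. A proposal is \emph{isolated} if it meets no other proposal of its own type. It is \emph{kept} if it is isolated and meets no isolated proposal of a later type. Kept episodes are disjoint, and $X$ agrees with them on their intervals. Elsewhere $X_t=U_t(1-U_{t+1})$, where the $U_t$ are independent Bernoulli variables with mean $1/(4L)$, independent of the proposals.

\begin{example}\label{ex}
There is a constant $c_1>0$ such that, if $\sum_j\epsilon_j\ell_j\le c_1$, this source has the following properties.
\begin{itemize}
\item[(a)] The probability $\lambda_j$ that a kept episode of type $j$ starts at a given site satisfies $\epsilon_j/(2\ell_j)\le\lambda_j\le\epsilon_j/\ell_j$.
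\item[(b)] $\beta(k)\le12\sum_{j:\,6\ell_j\ge k}\epsilon_j$ for $k\ge2$.
\item[(c)] $\Pr(X_0=1)\le1/(2L)$ and $0<\sigma(g)\le1$.
\item[(d)] For a level $m$, the window $Y_t$ is admissible if and only if it lies in the body of a kept episode of level $m$. Its phase is then its position in that body, modulo $m$.
\end{itemize}
\end{example}
\pf (a) A given proposal of type $j$ meets another one of the same or a later type with probability at most $2\sum_{i\ge j}\epsilon_i\le1/2$.

(b) The letter $X_t$ is determined by $U_t$, $U_{t+1}$ and, for each $j$, the proposal variables of type $j$ within distance $3\ell_j$ of $t$. So $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ share at most $6\ell_j$ variables of type $j$, and none if $6\ell_j<k$. Resample the shared variables and recompute $(X_t)_{t\ge k}$. The result is a copy independent of $\F$. It equals the original unless one of the old or new shared variables carries a proposal.

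(c) The sequence $U_t(1-U_{t+1})$ is $1$-dependent. It has mean $\mu_0<1/(4L)$ and asymptotic variance $\mu_0-3\mu_0^2>0$. It differs from $X$ at a given site with probability at most $c_1$, and $\sum_{k\ge2}\beta(k)\le72c_1$ by (b). The means and asymptotic variances of the two letter counts therefore differ by $O(c_1)$.

(d) Windows inside such a body are admissible by construction. Conversely, an admissible window contains $11$, so it meets the body of a kept episode. It does not contain $0^L$, so it lies within that episode. The distance between two consecutive markers identifies the level and the phase. At the sites $0$ and $t_1$, which border the body, the episode has the letter $0$ while the template requires $1$. So the window lies in the body.\done

Whether a proposal is kept does not depend on its letters. We use this as follows. If a quantity attached to the step $Y_0\to Y_1$ vanishes outside the legs of kept episodes of type $j$, its expectation is $\lambda_j$ times its expected total over one such episode.

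\begin{theorem}\label{thm:polylow}
Let $d\ge2$, $1<a<2$ and $\kappa>(a-1)/(2a)$. There are a source on $d$ letters with $\beta(k)=O(k^{-a})$ and $\sigma(g)>0$, and orders $m_n\to\infty$ with $m_n\le\kappa\log_dn$ for all large $n$, such that $(S_{n,m_n}(g)-A_n)/B_n$ does not converge to $\mathcal N(0,1)$ for any constants $A_n\in\mathbb R$ and $B_n>0$.
\end{theorem}
\pf Choose $\eta>0$ small and $L$ large so that
\[
\tau:=\frac{1-4\eta}{a-1}\ge1,\qquad \kappa\,(1-5/L)\,\big(1-2\eta+(a+1)\tau\big)>1 .
\]
Use one type at each level $m$. Let $J$ be the largest power of two not exceeding $d^r/2$, and put $T=\lceil J^{\tau-1}\rceil$ and $\epsilon=\ell^{-a}$. Then $\ell\asymp J^\tau$ and $\epsilon\ell\asymp J^{4\eta-1}$. The levels are chosen successively, each exceeding $7$ times the length of the preceding type. If the first level is large, Example \ref{ex} applies and gives $\beta(k)=O(k^{-a})$. For a level $m$ put $n_0=\lceil J^{1-2\eta}\ell/\epsilon\rceil$. Our choices ensure that, for large $m$,
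\begin{equation}\label{eq:n0}
m\le\kappa\log_dn_0,\qquad \epsilon\sqrt{n_0}\asymp J^\eta .
\end{equation}

In Steps 1--3 we fix a level $m$ and omit all higher levels from the source. The constants do not depend on the choice of levels. By (b), $Y_N$ is independent of $Y_0$ for $N=7\ell$. So \eqref{eq:tele} gives, for every function $u$,
\begin{equation}\label{eq:fin}
\|u-\pi u\|_{-1}\le\Big\|E\Big[\sum_{k=0}^{N-1}u(Y_k)\Bigm|\F\Big]\Big\|.
\end{equation}
Let $X'$ be the source built from the same variables with level $m$ omitted as well. Denote its windows by $Y'_t$, and put $\mu'=\Pr(X'_0=1)$. Let $\A$ be the set of admissible words and $\tilde g(y)$ the proportion of ones in $y$. Define
\[
u_1=(\tilde g-\mu')\one_\A,\qquad u_0=(\tilde g-\mu')\one_{\A^c},\qquad W_n=\sum_{t<n}u_1(Y_t^*).
\]
On $\A$ we have $1/(2L)\le u_1\le1$. Thus $W_n\ge0$, and $c\epsilon\le\pi u_1\le\pi(\A)\le\epsilon$.

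\emph{Step 1: the part outside $\A$ is small.} Put $v_k=\tilde g(Y'_k)-\mu'$ and $I_k=\one_\A(Y_k)$. The $v_k$ are centered and $2m$-dependent. By (d), they are independent of the sequence $(I_k)$. Hence
\[
\Big\|\sum_{k<N}v_kI_k\Big\|^2\le CmN\epsilon\le Cm .
\]
Also, $v_k$ is independent of $\F$ for $k\ge2m$. We have $u_0(Y_k)=v_k-v_kI_k$ unless $k$ is within $3m$ of an endpoint of a kept episode of level $m$. These episodes are disjoint and have length $\ell$, so at most $Cm$ indices in $[0,N)$ are exceptional. Now \eqref{eq:fin} gives $\|u_0-\pi u_0\|_{-1}\le Cm$. The partial sums of $g$ and $\tilde g$ along $Y^*$ differ by at most $m$. By Lemma \ref{lem:fb},
\begin{equation}\label{eq:SW}
\big\|S_{n,m}(g)+n\pi u_1-W_n\big\|\le Cm\sqrt n\qquad(n\ge1).
\end{equation}

\emph{Step 2: the approximation climbs slowly.} Let $K=\lceil J^{1-\eta}\rceil$. On the support of $\pi$, let $\phi$ be the minimum of the height and $K$ on $\A$, and $0$ off $\A$. With $\lambda$ the rate of kept episodes of level $m$, we have $\|\nabla\phi\|^2=2\lambda K$. Let $y_k^+$ and $y_k^-$ be the windows just before the height changes in up-leg $k$ and down-leg $k$. For any $f$,
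\[
\langle P\phi-\phi,f\rangle=E[f(Y_0)\nabla\phi]=\lambda\sum_{k=1}^KE\big[f(y_k^+)-f(y_k^-)\big].
\]
Compare $y_k^+$ with the window at the start of its leg, and $y_k^-$ with the window after $w'_k$ steps of its leg. By ($*$), both comparison windows have law $\nu_{k-1}$, so their contributions cancel. The right side is therefore at most $E[|\nabla f|\one_{\mathcal B}]$, where $\mathcal B$ is the event that $Y_0\to Y_1$ is one of the first $w'_k$ steps of a leg of level $m$ numbered $k\le K$. Since $\Pr(\mathcal B)\le2\lambda Km$, we get $\|P\phi-\phi\|_{-1}^2\le2\lambda Km$.

Write $\phi(Y_t^*)-\phi(Y_0^*)$ as a martingale plus a sum of values of $P\phi-\phi$. Doob's inequality and Lemma \ref{lem:fb} give
\[
\Pr\Big(\max_{t<n_0}\phi(Y_t^*)=K\Big)\le\pi(\A)+\frac{Cn_0\lambda Km}{K^2}\le\epsilon+CmJ^{-\eta}.
\]
Moreover $\pi(\A\cap\{\phi<K\})\le C\lambda K(m+T)\le C\epsilon mJ^{-\eta}$. By Markov's inequality,
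\begin{equation}\label{eq:small}
\Pr\big(W_{n_0}>n_0\epsilon J^{-\eta/2}\big)\le\epsilon+CmJ^{-\eta/2}\to0\qquad(m\to\infty).
\end{equation}

\emph{Step 3: a sample size at which $W_n$ is not concentrated.} Let $\mathrm{med}$ denote the least median, and put
\[
z_j=\max\Big\{\frac{\mathrm{med}(W_{2^jn_0})}{2^jn_0\epsilon},\ J^{-\eta/2}\Big\}.
\]
By \eqref{eq:small}, $z_0=J^{-\eta/2}\le e^{-cm}$. On the other hand, \eqref{eq:fin} and Lemma \ref{lem:fb} give $\|W_n-n\pi u_1\|\le C\ell\sqrt n$. So $z_j\ge c$ as soon as $2^jn_0\ge J\ell^2/\epsilon^2$, which happens for some $j\le Cm$. Consequently there are a constant $c_2>0$ and an index $j$ with $z_{j+1}\ge(1+3c_2)z_j$.

Put $n=2^jn_0$ and $z=n\epsilon z_j$. Then $\mathrm{med}(W_n)\le z$ and $\mathrm{med}(W_{2n})\ge2(1+3c_2)z$. As $W_{2n}$ is a sum of two variables distributed like $W_n$,
\begin{equation}\label{eq:spread}
\Pr(W_n\le z)\ge\tfrac12,\qquad \Pr\big(W_n\ge(1+3c_2)z\big)\ge\tfrac14 .
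\end{equation}
By \eqref{eq:n0}, $z/(m\sqrt n)\ge cJ^{\eta/2}/m\to\infty$. Denote this sample size by $n(m)$, and let $Z_m=(S_{n(m),m}(g)+n(m)\pi u_1)/z$. From $W_n\ge0$, \eqref{eq:SW} and \eqref{eq:spread}, as $m\to\infty$ along the levels,
\begin{equation}\label{eq:three}
\Pr(Z_m\le-1)\to0,\quad \liminf\Pr(Z_m\le1+c_2)\ge\tfrac12,\quad \liminf\Pr(Z_m>1+2c_2)\ge\tfrac14 .
\end{equation}

\emph{Step 4: restoring the higher levels.} The higher levels alter a given block of $m+1$ letters with probability at most $7$ times their total weight. If a finite path of $Y^*$ has positive probability, that probability is continuous in the law of this block. We can therefore choose the later levels so large that they change the law of $(Y^*_0,\dots,Y^*_{n(m)})$ by at most $1/m$ in total variation, and that $n(m)$ increases along the levels. Then \eqref{eq:three} holds for the full source, with the same centering and scaling constants. Let $m_n$ be the largest level $m$ with $n(m)\le n$. By \eqref{eq:n0}, $m_n\le\kappa\log_dn$.

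Suppose that $(Z_m-A'_m)/B'_m\xrightarrow{d}\mathcal N(0,1)$ for some $A'_m$ and $B'_m>0$. The last two parts of \eqref{eq:three} give
\[
\liminf\frac{1+c_2-A'_m}{B'_m}\ge0,\qquad \limsup\frac{1+2c_2-A'_m}{B'_m}\le1 .
\]
Thus $1/B'_m$ is bounded, and so $(-1-A'_m)/B'_m$ is bounded below. This contradicts the first part of \eqref{eq:three}.\done

The second lower bound places many types at the same level. It relies on \eqref{eq:wait}, by which the counter needs only a bounded number of letters per increment on average.

\begin{theorem}\label{thm:freelow}
Let $d\ge2$, and let $b_k$ be a positive non-increasing sequence that violates \eqref{eq:crit}. There is a source on $d$ letters with $\beta(k)=O(\min\{b_k,k^{-2}\})$ and
\[
\limsup_{m\to\infty}\sigma_m(g)\ge2\sigma(g)>0 .
\]
Each of $S_{n,m_n}(g)/(\sigma_{m_n}(g)\sqrt n)$ and $S_{n,m_n}(g)/(\sigma(g)\sqrt n)$ fails to converge to $\mathcal N(0,1)$ for some choice of $m_n\to\infty$ with $m_n/n\to0$.
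\end{theorem}
\pf \emph{Step 1: levels and weights.} Replace $b_k$ by $\min\{b_k,k^{-2}\}$. The new sequence still violates \eqref{eq:crit}: either only finitely many terms change, or $\sum_{k/2\le j\le k}jb_j\ge1/4$ for infinitely many $k$.

For large $u$, the interval $[u,2^u]$ is covered by two intervals $[m^2,2^{m/4}]$ with $m$ a power of two. Indeed, take the largest such $m\le\sqrt u$ and the least such $m\ge4u$. Hence, for some $c_0>0$, infinitely many powers of two satisfy
\[
\sum_{k=m^2}^{2^{m/4}}kb_k\ge c_0 .
\]
Take $L=8$ and $C_1=6C_0$. Select the levels among these powers so that successive levels $m<m'$ satisfy $m'\ge C_12^{m/4}$ and $b_{m'}\le b_m/2$.

At level $m$ use the types $(m,J,1)$ for all powers of two $J\in[m,2^{m/4}]$. Put $\tilde b_J=b_{C_1J}$ for these $J$, and $\tilde b_J=0$ for larger $J$. The weights are $\epsilon_J=M(\tilde b_J-\tilde b_{2J})$, where $M$ is a large constant fixed below. Level $m$ contributes at most $2MC_0/m$ to $\sum_j\epsilon_j\ell_j$. So Example \ref{ex} applies once the first level is large in terms of $M$.

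A type with $6\ell\ge k$ has $C_1J\ge k$. By telescoping, the weights of such types at level $m$ add up to at most $M\min\{b_k,b_m\}$, and there are none if $C_12^{m/4}<k$. The spacing of the levels bounds the total over all levels by $3Mb_k$. Thus $\beta(k)=O(b_k)$. At each level,
\begin{equation}\label{eq:V}
V:=\sum_J\epsilon_JJ^2\ge\tfrac34M\sum_JJ^2\tilde b_J\ge cMc_0 .
\end{equation}

\emph{Step 2: the variance at a level $m$.} We use an argument of Cram\'er--Rao type. Let $(I-P)h=\bar g$ and $D=\nabla h+\bar g(Y_0)$, as in \eqref{eq:D}. Then $E[D\mid Y_0]=0$ and $\|D\|=\sigma_m$. Put $\xi=Jk$ if the step $Y_0\to Y_1$ belongs to a leg numbered $k$ of a kept episode of type $(m,J,1)$, and $\xi=0$ otherwise.

By ($*$), the expected change of $h$ is $\nu_kh-\nu_{k-1}h$ over up-leg $k$, and the opposite over down-leg $k$. Hence $E[\xi\nabla h]=0$. At each step of a leg the phase is uniform, so the current letter is $1$ with probability at least $1/L$. By (a) and (c),
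\[
E[\xi D]=E[\xi\bar g(Y_0)]\ge\frac1{2L}\sum_J\lambda_J\sum_{k=1}^{J-1}Jk\ge cV .
\]

The ranges $\gamma_J,\dots,\gamma_{2J-1}$ of the different types are disjoint. We may therefore define $\psi(y)=Jk$ if $y$ is admissible with register $\gamma_{J+k}$ in one of these ranges, and $\psi(y)=0$ otherwise. By (d), $|\xi-\psi(Y_0)|$ is at most $J$ if site $0$ lies in a kept episode of type $(m,J,1)$, and it vanishes if site $0$ lies in no kept episode of level $m$. So $\|\xi-\psi(Y_0)\|^2\le V$, and
\[
cV\le E[\xi D]=E\big[(\xi-\psi(Y_0))D\big]\le\sigma_m\sqrt V .
\]
With \eqref{eq:V} this gives $\sigma_m^2\ge cMc_0$, where $c$ does not depend on $M$. Choose $M$ so that the right side is at least $4$. Then $\sigma_m\ge2\ge2\sigma$ at every level.

\emph{Step 3: the two normalizations.} By Lemma \ref{lem:ent}, there are sample sizes $n(m)$ with $n(m)/m\to\infty$ and $n(m)e_m\to0$. The same lemma and \eqref{eq:IL} give $S_{n(m),m}/\sqrt{n(m)}\xrightarrow{d}\mathcal N(0,\sigma^2)$. This rules out the normalization by $\sigma_m$ along the levels. If instead $n(m)\ge m^2$ is large enough, the CLT for a fixed chain gives $S_{n(m),m}/(\sigma_m\sqrt{n(m)})\xrightarrow{d}\mathcal N(0,1)$. This rules out the normalization by $\sigma$. In both cases, pass to levels along which $n(m)$ increases, and let $m_n$ be the largest of them with $n(m)\le n$.\done

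\section{Conclusion}\label{sec:conclusion}
For canonical Markov approximations and local functions with positive asymptotic variance, the mixing rate of the source decides how fast the order can safely grow. In the class $\beta(k)=O(k^{-a})$ with $1<a<2$, the critical constant in $m_n\le\kappa\log_dn$ is $(a-1)/(2a)$, and no change of normalization improves it. For the CLT standardized by the asymptotic variance, the restriction disappears exactly under \eqref{eq:crit}.

Several cases remain open. At $a=2$, Theorem \ref{thm:poly} allows every constant below $1/4$, and Theorem \ref{thm:freelow} shows that some restriction is needed, but we have not shown that $1/4$ is optimal. For $a<2$ we have not determined the lower order terms of the threshold. The sources of Section \ref{sec:example} have forbidden words, so the thresholds may be different when all conditional probabilities are bounded below. Finally, our chains use the exact transition probabilities of the source; chains with estimated transition probabilities would need a further argument.

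\end{document}
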